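\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\title[Regularity of polynomials in monotone independent elements]{Regularity of Distributions of Polynomials in Monotone Independent Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
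Banna and Tseng computed the moments of $\alpha ab+\beta ba$ for monotone independent $a$ and $b$. We treat every self-adjoint polynomial $p$ in any number of bounded self-adjoint monotone independent elements. We give a recursive formula for its Cauchy transform and prove that, away from the single point $p(0)$, its law inherits each of the following properties whenever all the marginals have it: absence of atoms, a H\"older continuous distribution function, and a density of fractional smoothness. The last two hold locally and with a possibly smaller exponent. The exceptional point cannot be removed in general. The main tool is a spectral averaging theorem for finite rank perturbations that depend polynomially on a parameter, with no sign condition. We apply the results to two random matrix models.
\end{abstract}

\maketitle

\section{Introduction}

Monotone independence, introduced by Muraki \cite{Mu01}, is one of the five natural notions of independence in non-commutative probability \cite{Mu03}. Like the others, it determines the law of a self-adjoint polynomial from the laws of the variables. One would like to compute this law and to know whether it has atoms or a density.

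In the classical and free settings, the second question has a long history. For classical variables we mention the small ball estimates of Carbery and Wright \cite{CW} and the fractional smoothness of Gaussian polynomials proved by Bogachev, Kosov and Zelenov \cite{BKZ}. Shlyakhtenko and Skoufranis \cite{SS} excluded atoms for non-constant polynomials in free non-atomic variables. Banna and Mai \cite{BM} obtained H\"older continuity under finite free Fisher information.

For monotone independent $a$ and $b$, Banna and Tseng \cite[Theorem 3.1]{BT}, adapting a method of Arizmendi and Celestino \cite{AC}, proved that
\begin{equation}\label{eq:BT}
\varphi\big((\alpha ab+\beta ba)^k\big)=\varphi(a^k)\,\frac{\lambda_+^{k+1}-\lambda_-^{k+1}}{\lambda_+-\lambda_-},
\end{equation}
where $2\lambda_\pm=(\alpha+\beta)\varphi(b)\pm\sqrt{(\alpha-\beta)^2\varphi(b)^2+4\alpha\beta\varphi(b^2)}$. In the self-adjoint case this answers both questions. The law is a mixture of two dilations of the law of $a$, so it is as regular as that law away from the origin. They also gave a moment expansion for polynomials in which every monomial contains $a$. More recently, Celestino, Lehner and Szpojankowski \cite{CLSz} found a formal method for computing the moment series of any polynomial in conditionally free variables, a setting that contains monotone independence as a degenerate case. These general moment formulas do not tell us whether the law has atoms or a singular continuous part.

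In this paper we extend both the computation and its consequence for regularity. Let $a_1\prec\dots\prec a_n$ be bounded, self-adjoint and monotone independent, and let $p$ be any self-adjoint polynomial, with constant term $p(0)$. Theorem \ref{thm:main} computes the law $\mu_p$ of $p(a_1,\dots,a_n)$ by removing one variable at a time, and shows the following on $\bR\setminus\{p(0)\}$.
\begin{itemize}
\item If the marginals have no atoms, then $\mu_p$ has none.
\item If their distribution functions are H\"older continuous, then that of $\mu_p$ is locally H\"older continuous.
\item If they have densities with $\|f(\cdot+s)-f\|_{L^1}\le C|s|^\sigma$ for some $\sigma>0$, then $\mu_p$ has a density satisfying a local bound of the same form.
\end{itemize}
The formula is a short consequence of known facts. The three regularity statements are our contribution, and to our knowledge they are new even for $n=2$. They imply, for instance, that a self-adjoint polynomial in monotone independent arcsine or semicircular elements has at most one atom and no singular continuous part.

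Proposition \ref{prop:sharp} shows that H\"older continuity can fail at $p(0)$ even after the atom there is removed. It also finds the optimal H\"older exponent, $1/(d(d+1))$, for polynomials of degree at most $2d$ in $a\prec b$, when $a$ has a bounded density and occurs in every monomial. Our exponent in the third statement above is not explicit, and we do not decide whether absolute continuity of all the marginals is by itself enough for a density. Two random matrix models are discussed in Section \ref{sec:RM}.

Our approach starts from the tensor model of monotone independence, see \cite{Fr,CLS}. It exhibits $\mu_p$ as an average of spectral measures of finite rank perturbations $H_0+V(t)$. For sums, $V(t)$ is $t$ times a rank one projection, and Hasebe \cite[Section 9]{Ha} used this link with Aleksandrov--Clark measures. The regularity of such rank one averages was studied by Marx \cite{Ma}. Liaw and Treil \cite{LT} averaged along positive directions of finite rank, and a particular rank two model appears in \cite{GJW}. For a general polynomial, however, $V(t)$ is neither linear nor monotone in $t$. Proposition \ref{prop:average} is an averaging theorem that needs neither property. Its hardest step shows that roots of the perturbation determinant rarely approach the parameter $t$ from both half-planes at once.

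\tableofcontents

\section{Preliminaries}

\subsection{Monotone Independence}\label{sub:monotone}

Throughout, $(\mathcal C,\varphi)$ is a unital $C^*$-algebra with a state. The law of a self-adjoint element $a$ is denoted by $\mu_a$. Polynomials are in non-commuting self-adjoint indeterminates.

\begin{defn}
Let $a$ be self-adjoint, let $b$ be a tuple of self-adjoint elements, and let $\mathcal B$ be the unital algebra generated by $b$. We write $a\prec b$ if
\[
\varphi(c_0a^{k_1}c_1\cdots a^{k_r}c_r)=\varphi(a^{k_1+\dots+k_r})\varphi(c_0)\cdots\varphi(c_r)
\]
for all $k_i\ge1$ and $c_i\in\mathcal B$. We call $a_1,\dots,a_n$ \emph{monotone independent}, written $a_1\prec\dots\prec a_n$, if $a_j\prec(a_{j+1},\dots,a_n)$ for every $j<n$.
\end{defn}

Let $\mathcal B$ act on its GNS space $\cH$ with cyclic vector $\Omega$, and let $P$ be the projection onto $\bC\Omega$. For a polynomial $q$ and $t\in\bR$, put $q_t=q(tP,b)$. Since $PcP=\varphi(c)P$ for $c\in\mathcal B$, a check on monomials shows that $a\prec b$ implies
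\begin{equation}\label{eq:model}
\varphi\big(q(a,b)\big)=\int\langle q_t\Omega,\Omega\rangle\,d\mu_a(t).
\end{equation}
This is the tensor model of \cite{Fr,CLS}, written as a direct integral. For the empty tuple $b$ it holds with $\cH=\bC$.

\subsection{Regularity of Measures}

Let $\nu$ be a finite positive measure on $\bR$ with compact support. Its Cauchy transform is $G_\nu(z)=\int(x-z)^{-1}d\nu(x)$, for $z$ in the upper half-plane $\bC^+$.

\begin{defn}
We consider three properties of $\nu$ on an open set $O\subset\bR$.
\begin{itemize}
\item[(A)] $\nu$ has no atom in $O$.
\item[(H)] There is $\sigma>0$ such that, for each compact $K\subset O$, we have $\nu([x-r,x+r])\le C_Kr^\sigma$ for all $x\in K$ and $r>0$.
\item[(S)] $\nu$ has a density $f$ on $O$, and there is $\sigma>0$ such that, for each compact $K\subset O$, we have $\int_K|f(x+s)-f(x)|\,dx\le C_K|s|^\sigma$ for small $s$.
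\end{itemize}
\end{defn}

Property (S) is Nikol'skii--Besov smoothness. It holds on $\bR$ for densities of bounded variation and for the arcsine law. We include a proof of the following standard criterion.

\begin{lem}\label{lem:S}
The measure $\nu$ has (S) on $O$ if and only if there is $\sigma>0$ such that, for each compact $K\subset O$,
\[
\int_K y\,|G_\nu'(x+iy)|\,dx\le C_Ky^\sigma\qquad(0<y<1).
\]
In that case there is $q>1$ such that, for each $K$, the functions $G_\nu(\cdot+iy)$ are bounded in $L^q(K)$ and $f\in L^q(K)$.
\end{lem}

\begin{proof}
We may take $\sigma<1$. Assume (S). Multiplying $\nu$ by a smooth cutoff, supported in $O$ and equal to $1$ near $K$, changes $G'_\nu$ over $K$ by a bounded function. The estimate then follows from
\[
G_\nu'(x+iy)=\int\frac{f(x+s)-f(x)}{(s-iy)^2}\,ds.
\]
Conversely, let $1<q<1+\sigma$ and $\sigma'=(1+\sigma)/q-1$. Since $|G_\nu'|\le Cy^{-2}$, we have $\|G'_\nu(\cdot+iy)\|_{L^q(K)}\le Cy^{\sigma'-1}$. Hence $G_\nu(\cdot+iy)$ converges in $L^q(K)$ at rate $y^{\sigma'}$, and Stieltjes inversion gives the density. Comparing $f$ with $\pi^{-1}\im G_\nu(\cdot+i|s|)$ gives (S) with exponent $\sigma'$.
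\end{proof}

\subsection{Finite Rank Perturbations}\label{sub:rank}

Let $H_0$ be a bounded self-adjoint operator on a Hilbert space $\cH$, and let $\Pi$ be the projection onto a finite-dimensional subspace $\cV$. Consider
\[
H_t=H_0+V(t),\qquad V(t)=\sum_{j\ge1}t^jV_j,
\]
where the sum is finite and each $V_j$ is self-adjoint with range in $\cV$. Let $\xi(t)$ be a polynomial with coefficients in $\cV$, and let $\rho_t$ be the spectral measure of $H_t$ at the vector $\xi(t)$. For $t\in\bR$ and $z\in\bC^+$, set
\begin{gather*}
g(t,z)=G_{\rho_t}(z),\qquad u(t,z)=\im g(t,z)\ge0,\\
M(z)=\Pi(H_0-z)^{-1}|_\cV,\qquad \Delta(t,z)={\det}_\cV\big(1+V(t)M(z)\big).
\end{gather*}
For $v\in\cV$ we have $(H_t-z)(H_0-z)^{-1}v=(1+V(t)M(z))v$. Therefore $\Delta(t,z)\ne0$ for real $t$, and we obtain the Aronszajn--Krein formula (compare \cite[Lemma 3.1]{LT})
\begin{equation}\label{eq:krein}
(H_t-z)^{-1}v=(H_0-z)^{-1}\big(1+V(t)M(z)\big)^{-1}v.
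\end{equation}
By Cramer's rule, $\Delta$, $\Delta g$ and $\Delta\,(H_t-z)^{-1}\xi(t)$ are polynomials in $t$. We fix a bound $D\ge1$ for their degrees, independent of $z$. The first two are also polynomials in the entries of $M(z)$. Note that $\Delta(0,z)=1$.

\section{Distribution of Self-Adjoint Polynomials in Monotone Independent Elements}

This section contains the main theorem and reduces it to a statement about averaged spectral measures. We then examine its sharpness.

\medskip
\paragraph{\bf Arbitrary Polynomials}
Let $a_1\prec\dots\prec a_n$ be self-adjoint and let $p$ be a self-adjoint polynomial. For any polynomial $w$, let $\mu_p^w$ be the compactly supported positive measure with moments $\varphi\big((w^*p^kw)(a_1,\dots,a_n)\big)$. Thus $\mu_p=\mu_p^1$. We use Subsection \ref{sub:monotone} with $a=a_1$ and $b=(a_2,\dots,a_n)$, and Subsection \ref{sub:rank} with
\[
H_t=p_t,\qquad \xi(t)=w_t\Omega,\qquad \cV=\{v(b)\Omega:\deg v\le\max(\deg p,\deg w)\}.
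\]

\begin{thm}\label{thm:main}
Put $O=\bR$ if $p(0,\dots,0,x_n)$ is non-constant, and $O=\bR\setminus\{p(0)\}$ otherwise.
\begin{itemize}
\item[(i)] For every polynomial $w$ and $z\in\bC^+$,
\[
G_{\mu_p^w}(z)=\int\big\langle M(z)\big(1+V(t)M(z)\big)^{-1}\xi(t),\xi(t)\big\rangle\,d\mu_{a_1}(t).
\]
\item[(ii)] Fix one of the properties (A), (H), (S). If $\mu_{a_1},\dots,\mu_{a_n}$ all have it on $\bR$, then $\mu_p$, and more generally every $\mu_p^w$, has it on $O$.
\end{itemize}
\end{thm}

\begin{rem}
By polarization, the entries of $M$ are linear combinations of Cauchy transforms of measures $\mu^v_{p(0,\cdot)}$ in the variables $a_2,\dots,a_n$. So (i) computes $G_{\mu_p}$ in $n$ steps, each of which integrates rational functions of $t$.

For $p=\alpha ab+\beta ba$, write $b\Omega=\varphi(b)\Omega+se$ with $s\ge0$ and $e\perp\Omega$ a unit vector, adjoined to $\cH$ if necessary. Then $p_t=tT$, where
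\[
T=\begin{bmatrix}(\alpha+\beta)\varphi(b)&\alpha s\\ \beta s&0\end{bmatrix}
\]
on the span of $\Omega$ and $e$. The eigenvalues of $T$ are $\lambda_\pm$ and $T_{11}=\lambda_++\lambda_-$, so \eqref{eq:model} recovers \eqref{eq:BT} for self-adjoint $a$ and $b$.
\end{rem}

\begin{cor}\label{cor:ac}
Suppose that $\mu_{a_1}$ is absolutely continuous and that $\mu_{a_2},\dots,\mu_{a_n}$ have (S) on $\bR$. Then every self-adjoint polynomial has a law of the form $\mu_p=c\,\delta_{p(0)}+f(x)\,dx$.
\end{cor}

Both results rest on the next proposition, which is proved in Sections \ref{sec:holder} and \ref{sec:density}.

\begin{prop}\label{prop:average}
In the setting of Subsection \ref{sub:rank}, fix an open set $O\subset\bR$ and one of the properties (A), (H), (S). Suppose that the spectral measure of $H_0$ at every vector of $\cV$ has this property on $O$, and that the compactly supported probability measure $\mu$ has it on $\bR$. Then $\rho=\int\rho_t\,d\mu(t)$ has it on $O$.
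\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:ac}]
Taking $q=w^*p^kw$ in \eqref{eq:model} gives
\begin{equation}\label{eq:mixture}
\mu_p^w=\int\rho_t\,d\mu_{a_1}(t),
\end{equation}
and (i) follows from \eqref{eq:krein}.

We prove (ii) by induction on $n$. The spectral measure of $H_0$ at $v(b)\Omega$ is $\mu^v_{p(0,\cdot)}$, so Proposition \ref{prop:average} is the induction step. If $O=\bR\setminus\{p(0)\}$, we start at $n=0$, where all the measures are multiples of $\delta_{p(0)}$.

If $O=\bR$, we start at $n=1$, where $\mu_p^w$ is the image of $|w|^2\mu_{a_1}$ under a real polynomial of degree $d\ge1$. The preimage of an interval of length $r$ is covered by $d$ intervals of length $Cr^{1/d}$, which settles (A) and (H). For (S), set the density equal to zero within $2h$ of the critical points and mollify at scale $h$. By (S) and the $L^q$ bound, this changes it by at most $Ch^{\sigma}$ in $L^1$, for some $\sigma>0$. The image of the new density has a derivative of $L^1$-norm at most $Ch^{-C}$. The $L^1$ modulus of continuity of the original image is thus at most $Ch^\sigma+C|s|h^{-C}$, and we take $h$ to be a small power of $|s|$.

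For the corollary, apply the last induction step with the uniform law on an interval containing the support of $\mu_{a_1}$. If $E\subset O$ is a Lebesgue null set, then $\rho_t(E)=0$ for almost every $t$ in that interval, and \eqref{eq:mixture} gives $\mu_p(E)=0$.
\end{proof}

\medskip
\paragraph{\bf The Exceptional Point and the Exponent}

\begin{prop}\label{prop:sharp}\leavevmode
\begin{itemize}
\item[(i)] There are $a\prec b\prec c$ with densities of bounded variation such that the law of $p=cbc+ac+ca$ has an atom at $0$, and its continuous part does not have (H) on any neighbourhood of $0$.
\item[(ii)] Let $a\prec b$, where $\mu_a$ has a bounded density and $b$ is a single element. Let $p$ be self-adjoint of degree at most $2d$ with $p(0,x_2)=0$, and put $\kappa=d(d+1)$. Then $\mu_p(I\setminus\{0\})\le C|I|^{1/\kappa}$ for all intervals $I$. If $\mu_a$ is uniform on $[0,2]$ and $\mu_b$ has infinite support, there is such a $p$ for which no larger exponent is valid.
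\end{itemize}
\end{prop}

\begin{proof}
(i) Let $a$ and $c$ be standard semicircular, and let $\mu_b$ have density proportional to $|s|/\log^2|s|$ on $[-1/2,1/2]$. We have $\varphi((cbc)^2)=0$ and $\varphi(c(cbc)^kc)=\varphi(b^k)$. So $p_0\Omega=0$, and $p_0$ has spectral measure $\mu_b$ at the unit vector $e=c\Omega\perp\Omega$. Since $p_t=p_0+t(\Omega e^*+e\Omega^*)$, a Schur complement gives $g(t,z)=-1/(z+t^2G_{\mu_b}(z))$. Hence
\[
\int\frac{y^2\,d\mu_p(x)}{x^2+y^2}=\int\frac{d\mu_a(t)}{1+t^2I(y)},\qquad I(y)=\int\frac{d\mu_b(s)}{s^2+y^2}.
\]
As $I(0)<\infty$, there is an atom at $0$. The contribution of $x\ne0$ is comparable to $I(0)-I(y)$, which is at least a constant times $1/\log(1/y)$. Property (H) near $0$ would make it $O(y^\sigma)$ for some $\sigma>0$.

(ii) Use the basis $\pi_0,\pi_1,\dots$ of orthonormal polynomials of $\mu_b$. Then $p_t=V(t)$ is a finite Hermitian matrix with $V(0)=0$ and $\deg V_{ij}\le2d-i-j$. Conversely, every such matrix comes from the admissible polynomial $\sum\pi_i(x_2)V_{ij}(x_1)\pi_j(x_2)$. Expansion in principal minors gives
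\[
\deg_t\det(V(t)-z)\le\sum_{i<d}(2d-2i)=\kappa.
\]
By Rellich's theorem, the eigenvalues and eigenvectors of $V(t)$ can be chosen real analytic in $t$. By \eqref{eq:mixture}, $\mu_p$ is a finite sum of images of measures dominated by $\mu_a$ under the eigenvalue branches. Constant branches are zero. Suppose that a branch $\lambda$ is non-constant and that $\lambda-\lambda(t_0)$ vanishes to order $r$ at $t_0$. For non-real $z$ near $\lambda(t_0)$, the equation $\lambda(t)=z$ has $r$ distinct complex solutions, all roots of the non-zero polynomial $\det(V(t)-z)$. Thus $r\le\kappa$, and the bound follows by compactness.

For optimality, let $F(t)$ be the $d\times d$ matrix with diagonal entries $(t-1)^{d-j}$, $0\le j<d$, with ones on the superdiagonal and zeros elsewhere. Choose a lower triangular $L$ with $F(0)L$ unitary. Column $j$ of $F(t)L$ has degree at most $d-j$, so $V=(FL)^*FL-1$ is admissible. The determinant of $V(t)+1$ is a non-zero multiple of $(t-1)^\kappa$. The kernel of $V(1)+1$ is spanned by $L^{-1}\Omega$, which is not orthogonal to $\Omega$. Hence $\mu_p([-1,-1+r])$ is at least a constant times $r^{1/\kappa}$ for small $r$.
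\end{proof}

\section{Atoms and H\"older Continuity of Averaged Spectral Measures}\label{sec:holder}

In this section and the next, we work under the assumptions of Proposition \ref{prop:average}, with $\xi\not\equiv0$. Fix $R$ such that $\mu$ is supported in $[1-R,R-1]$, and a compact set $K\subset O$. Constants $C,c>0$ may depend on these data, but exponents will not depend on $K$. We write $z=x+iy$ and set
\[
\widehat\Delta(t,z)=\frac{\Delta(t,z)}{\max_{|s|\le R}|\Delta(s,z)|},\qquad m(z)=\max_{|t|\le R}|\widehat\Delta(t,z)g(t,z)|,
\]
with maxima over real arguments. Factoring over the roots $\tau$ of $\Delta(\cdot,z)$ gives
\begin{equation}\label{eq:factor}
\widehat\Delta(t,z)=c_z\prod_\tau\frac{t-\tau}{1+|\tau|},\qquad |c_z|\ge(1+R)^{-D}.
\end{equation}

The following lemma takes the place of monotonicity in $t$. It says that approximate eigenvectors of $H_t$ which are polynomial in $t$ are almost orthogonal to $\cV$. We write $\|\cdot\|_1$ for the trace norm.

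\begin{lem}\label{lem:triangular}
Let $Y(t):\bC^N\to\cH$ be a polynomial of degree at most $D$, and let $\Lambda$ be a diagonal matrix with diagonal entries in $K$. In cases (A) and (H), assume $N=1$. Suppose that $0<\epsilon\le1$ and
\[
\|Y(t)\|\le1,\qquad \|H_tY(t)-Y(t)\Lambda\|_1\le\epsilon\qquad(|t|\le R).
\]
Then $\|\Pi Y(t)\|\le\Phi(\epsilon)$ for $|t|\le R$, where $\Phi$ is independent of $Y,\Lambda,N$ and $\Phi(\epsilon)\to0$ as $\epsilon\to0$. In cases (H) and (S), we can take $\Phi(\epsilon)=C\epsilon^\theta$ with $\theta>0$.
\end{lem}

\begin{proof}
We first prove such a bound for a single operator $Y$ with $\|Y\|\le1$ and $\|E\|_1\le\epsilon$, where $E=H_0Y-Y\Lambda$. Let $\eta$ belong to an orthonormal basis of $\cV$, and let $\nu$ be its spectral measure for $H_0$. If $N=1$ and $\Lambda=x$, the spectral theorem gives
\[
\|Y^*\eta\|\le\nu([x-r,x+r])^{1/2}+\epsilon/r.
\]
The choice $r=\epsilon^{1/2}$ settles (A) and (H).

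For (S) we use Kato's commutator argument \cite{Ka}. Let $K'\subset O$ be a compact neighbourhood of $K$, on which $\nu$ has a density $f\in L^q$. For $A\ge1$, split $\eta=\eta_1+\eta_2+\eta_3$ according to the spectral sets $\bR\setminus K'$, $K'\cap\{f>A\}$ and $K'\cap\{f\le A\}$. Inverting $H_0-\Lambda_{kk}$ on the first set, column by column, gives $\|Y^*\eta_1\|\le C\epsilon$. Also $\|\eta_2\|^2\le CA^{1-q}$. By Plancherel's theorem,
\[
\Gamma=\int_0^\infty e^{-isH_0}\eta_3\eta_3^*e^{isH_0}\,ds
\]
converges weakly and has norm at most $2\pi A$. It satisfies $i[H_0,\Gamma]=\eta_3\eta_3^*$. The terms containing $\Lambda$ cancel under the trace, so
\[
\|Y^*\eta_3\|^2=i\Tr\big(Y^*[H_0,\Gamma]Y\big)=i\Tr\big(E^*\Gamma Y-Y^*\Gamma E\big)\le4\pi A\epsilon.
\]
Taking $A=\epsilon^{-1/q}$ gives $\|Y^*\eta\|^2\le C\epsilon^{1-1/q}$.

Now let $Y(t)=\sum_lt^lY_l$. The coefficients of a polynomial of bounded degree are controlled by its maximum on $[-R,R]$. Thus $\|Y_l\|\le C$, and the coefficient of $t^l$ in $H_tY(t)-Y(t)\Lambda$ has trace norm at most $C\epsilon$. Since $V_j=V_j\Pi$ has finite rank,
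\[
\|H_0Y_l-Y_l\Lambda\|_1\le C\epsilon+C\sum_{k<l}\|\Pi Y_k\|.
\]
We conclude by applying the first part to $Y_0/C,\dots,Y_D/C$ in turn.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:average} for (A) and (H)]
Let $x\in K$ and let $y$ be small. The polynomial $Y(t)=y\widehat\Delta(t,z)(H_t-z)^{-1}\xi(t)$ satisfies $\|Y(t)\|\le C$ and $\|(H_t-x)Y(t)\|\le Cy$ for $|t|\le R$. Lemma \ref{lem:triangular} gives
\[
y\,m(z)=\max_{|t|\le R}|\langle Y(t),\xi(t)\rangle|\le C\Phi(y).
\]
We have $\rho_t([x-y,x+y])\le\min(2y\,u(t,z),C)$, and therefore
\[
\rho([x-y,x+y])\le C\Phi(y)/s+C\mu\{t:|\widehat\Delta(t,z)|\le s\}.
\]
For small $s$, \eqref{eq:factor} shows that the last set meets $[-R,R]$ within $D$ intervals of length $Cs^{1/D}$. It remains to take $s=\Phi(y)^{1/2}$.
\end{proof}

\section{Densities of Averaged Spectral Measures}\label{sec:density}

We now treat (S). Let $\cT^+(z)$ and $\cT^-(z)$ be the multisets of roots of $\Delta(\cdot,z)$ in the upper and lower half-planes. For real $t$, define
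\[
\omega(t,z)=\max\big\{\dist(t,\cT^+(z)),\ \dist(t,\cT^-(z))\big\},
\]
the distance to the empty set being infinite. Poles of $g(\cdot,z)$ on only one side of the real line are harmless when we integrate against a smooth function. The difficulty comes from points where $\omega$ is small, and the next proposition shows that they carry little mass.

\begin{prop}\label{prop:pinch}
For every $\varepsilon>0$ there are $\delta,C>0$ such that, for $0<y<1$,
\[
\int_\bR\int_{-R}^R\mathbf 1_{\{\omega(t,x+iy)\le y^\varepsilon\}}\,u(t,x+iy)\,dt\,dx\le Cy^\delta.
\]
\end{prop}

We first deduce Proposition \ref{prop:average} from it, using two lemmas.

\begin{lem}\label{lem:m}
There is $q>1$ such that $\int_Km(x+iy)^q\,dx\le C\log^3(1/y)$ for $y\le1/3$.
\end{lem}

\begin{proof}
Put $L=\log(1/y)$ and $E_\lambda=\{x\in K:\lambda\le m(x+iy)<2\lambda\}$ for $\lambda\ge1$. Take a maximal $y$-separated set $x_1,\dots,x_N$ in $E_\lambda$, so that $|E_\lambda|\le2yN$. Let $z_k=x_k+iy$ and $\Lambda=\mathrm{diag}(x_k)$, and let $Y(t)$ have columns
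\[
(y/\lambda)^{1/2}\,\widehat\Delta(t,z_k)(H_t-z_k)^{-1}\xi(t).
\]
The resolvent identity gives
\[
\big\langle(H_t-z_k)^{-1}\xi(t),(H_t-z_l)^{-1}\xi(t)\big\rangle=\frac{g(t,z_k)-\overline{g(t,z_l)}}{z_k-\bar z_l}.
\]
For $|t|\le R$, the entries of $Y(t)^*Y(t)$ are thus at most $4y/|z_k-\bar z_l|$ in modulus. Summing over a row gives $\|Y(t)\|^2\le CL$. Equivalence of norms on polynomials of degree at most $D$ gives
\begin{equation}\label{eq:count}
c\,y\lambda N\le\int_{-R}^R\|Y(t)^*\xi(t)\|^2\,dt.
\end{equation}
In particular $yN\le CL/\lambda$.

The operator $H_tY(t)-Y(t)\Lambda$ is the sum of $iyY(t)$ and an operator of rank at most one and norm at most $C(yN/\lambda)^{1/2}$. Its trace norm is therefore at most $CL^{3/2}/\lambda$. Apply Lemma \ref{lem:triangular} to $Y/(CL^{3/2})$ with $\epsilon=1/\lambda$. Then \eqref{eq:count} yields $|E_\lambda|\le CL^3\lambda^{-1-2\theta}$. Summing over dyadic $\lambda$ proves the lemma with $q=1+\theta$.
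\end{proof}

\begin{lem}\label{lem:oneside}
There is $A$, depending only on $D$, with the following property. Let $0<\ell<1$, $|s|\le R$ and $\omega(s,z)>2\ell$. Let $\psi$ be smooth and supported in $[s-\ell,s+\ell]$, with $|\psi^{(k)}|\le C\ell^{-k-1}$ for $k\le2D$. Then for $e\in\{1,2\}$ and every polynomial $S$ of degree at most $2D$,
\[
\Big|\int\frac{\psi(t)S(t)}{\widehat\Delta(t,z)^e}\,dt\Big|\le C\ell^{-A}\max_{[-R,R]}|S|.
\]
\end{lem}

\begin{proof}
The roots $\tau_1,\dots,\tau_r$ of $\widehat\Delta^e$ within $2\ell$ of $s$ all lie in one half-plane. By \eqref{eq:factor}, the integrand is $\psi_1(t)\prod_l(t-\tau_l)^{-1}$, where $\|\psi_1\|_{C^{2D}}\le C\ell^{-A}\max|S|$. If $r=0$, we are done. Otherwise the integral is the divided difference at $\tau_1,\dots,\tau_r$ of $\Psi(\tau)=\int\psi_1(t)(t-\tau)^{-1}dt$. A half-plane is convex, so this is bounded by $\sup|\Psi^{(r-1)}|$. Integration by parts shows that $\Psi^{(r-1)}$ is the Cauchy transform of $\psi_1^{(r-1)}$, which is bounded by $C\|\psi_1\|_{C^r}$.
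\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:average} for (S)]
We check the criterion of Lemma \ref{lem:S} for $G_\rho(z)=\int g(t,z)f(t)\,dt$, where $f$ is the density of $\mu$. Note that $y|\partial_zg|\le u$, and that $\int u(t,x+iy)\,dx\le C$ for $|t|\le R$.

Let $0<\ell\le h<1$, and let $f_h\ge0$ be a mollification of $f$ at scale $h$. Replacing $f$ by $f_h$ changes $\int_Ky|G_\rho'|\,dx$ by at most $Ch^\sigma$. Take a smooth partition of unity on $[-R,R]$ by $O(1/\ell)$ functions $\chi_k\ge0$, supported within $\ell$ of points $s_k\in[-R,R]$, with $|\chi_k^{(j)}|\le C_j\ell^{-j}$. Since $\omega$ is $1$-Lipschitz in $t$, the indices with $\omega(s_k,z)\le2\ell$ contribute at most
\begin{equation}\label{eq:pinched}
Ch^{-1}\int_K\int_{-R}^R\mathbf 1_{\{\omega(t,z)\le3\ell\}}u(t,z)\,dt\,dx.
\end{equation}

For each other index, Lemma \ref{lem:oneside} gives two bounds. Taking $S=\widehat\Delta g$,
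\[
y\Big|\int\chi_kf_h\,\partial_zg\,dt\Big|\le\im\int\chi_kf_h\,g\,dt\le C\ell^{-A}m(z).
\]
Next, $\Delta^2\partial_zg=\Delta\,\partial_z(\Delta g)-\Delta g\,\partial_z\Delta$, and $|\widehat\Delta|\le|\Delta|$ because $\Delta(0,z)=1$. Taking $S=\widehat\Delta^2\partial_zg$ and $B=2\dim\cV$,
\[
y\Big|\int\chi_kf_h\,\partial_zg\,dt\Big|\le C\ell^{-A}\,y\|M'(z)\|\,(1+\|M(z)\|)^B.
\]
Polarization and Lemma \ref{lem:S} give $\int_K\|M\|\,dx\le C$ and, after decreasing $\sigma$, $\int_Ky\|M'\|\,dx\le Cy^\sigma$. Let $\beta=\sigma/(2B)$. The set of $x\in K$ with $\|M(z)\|>y^{-\beta}$ has measure at most $Cy^\beta$. On it we use the first bound, Lemma \ref{lem:m} and H\"older's inequality. Elsewhere we use the second bound. These indices therefore contribute at most $C\ell^{-A-1}y^{\delta_1}$ in total, for some $\delta_1>0$.

Choose $\ell=y^{\delta_1/(2A+2)}$. By Proposition \ref{prop:pinch}, \eqref{eq:pinched} is at most $Ch^{-1}y^{\delta_2}$ for some $\delta_2>0$. With $h=\max(\ell,y^{\delta_2/2})$, all three contributions are bounded by a constant times a positive power of $y$.
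\end{proof}

\medskip
\paragraph{\bf The Roots of the Determinant}
It remains to prove Proposition \ref{prop:pinch}. We begin with a consequence of Hurwitz's theorem. Suppose that a polynomial in $t$ has coefficients holomorphic in $z\in\bC^+$, and is zero-free in $z$ for all but finitely many real $t$. Then its leading coefficient is zero-free, and so is its first non-trivial Taylor coefficient at any real point, since both are limits of zero-free functions. Hence its degree and its real roots, with multiplicities, do not depend on $z$. The number of roots in each open half-plane is constant, and their symmetric functions are holomorphic.

In particular, we may assume that both $\cT^\pm(z)$ are non-empty. Let $d_h$ be the hyperbolic distance for the metric $|dz|/\im z$. For real $t$ we claim that
\begin{equation}\label{eq:harnack}
\dist(t,\cT^\pm(z'))\le2D\,e^{d_h(z,z')}\dist(t,\cT^\pm(z)).
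\end{equation}
Indeed, for $\tau\in\cT^+(z)$, apply the Schwarz lemma to $z'\mapsto\prod_{\tau'\in\cT^+(z')}(\tau'-\tau)/(\tau'-\bar\tau)$. It gives a root $\tau'$ with $\tanh^D(d_h(\tau,\tau')/2)\le\tanh(d_h(z,z')/2)$, so that $e^{d_h(\tau,\tau')}\le2De^{d_h(z,z')}$. The function $\tau\mapsto\log|t-\tau|$ is $1$-Lipschitz for $d_h$, which proves the claim for $\cT^+$. The other case is symmetric.

Call $W=(J,z)$ a \emph{window} if $J$ is a bounded open interval, $z\in\bC^+$, and
\begin{itemize}
\item one of $\cT^\pm(z)$ is at distance at least $|J|$ from $J$;
\item all roots of $\Delta(\cdot,z)$ are at distance at least $|J|/(20D)$ from the endpoints of $J$.
\end{itemize}
For any $z$, every bounded open interval $J$ has a locally finite partition, up to endpoints, into intervals $J'$ such that $(J',z)$ is a window and
\begin{equation}\label{eq:whitney}
50|J'|\ge r(t):=\min\{\omega(t,z),\dist(t,\partial J)\}\qquad(t\in J').
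\end{equation}
To see this, note that $r$ is positive and $1$-Lipschitz on $J$. Take $(s_k)_{k\in\mathbb Z}$ in $J$ with $s_{k+1}-s_k=\ell_k:=r(s_k)/20$. In the middle third of $[s_k,s_{k+1}]$, choose $e_k$ at distance at least $\ell_k/(7D)$ from all roots. The intervals $(e_k,e_{k+1})$ have length between $\ell_k/2$ and $2\ell_k$, and have the required properties.

\medskip
\paragraph{\bf A Random Walk}
Let $\bP^0$ be the law of the walk $z_0,z_1,\dots$ in which $z_{k+1}$ is uniform on the hyperbolic circle of radius $1$ about $z_k$. Harmonic functions are martingales along it. For a window $W=(J,z)$, start at $z_0=z$ and define a Doob transform $\bP_W$ by giving $(t,z_1,\dots,z_k)$ the law
\[
\frac{\mathbf 1_J(t)\,u(t,z_k)\,dt\,d\bP^0}{\int_Ju(s,z)\,ds}.
\]
Set
\[
X_k=\log^+\frac{|J|}{\omega(t,z_k)},\qquad Z=\log\frac{50|J|}{\dist(t,\partial J)}.
\]
Uniformly over all windows,
\begin{equation}\label{eq:apriori}
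X_k\le k+C,\qquad \E_We^{Z/2}\le C.
\end{equation}
The first bound follows from \eqref{eq:harnack}. For the second, normalize $\Delta(\cdot,z)$ to equal $1$ at an endpoint of $J$. Then $|\Delta|\le C$ on $J$, and $|\Delta|\ge2^{-D}$ within $|J|/(40D)$ of that endpoint. The function $u|\Delta|^2$ is a non-negative polynomial of degree at most $2D$, so its maximum on $J$ is at most $C$ times its mean. Hence the density of $t$ is at most $C/|J|$ within $|J|/(40D)$ of either endpoint, which gives the bound.

The next two lemmas improve the linear bound on $X_k$. The idea of studying limits of magnified measures is familiar from fractal geometry, see for instance \cite{HS}.

\begin{lem}\label{lem:compact}
Every sequence of windows has a subsequence $(W_j)$ for which there are $A_0,\pi_*>0$ with
\[
\liminf_{j\to\infty}\bP_{W_j}(X_k\le A_0)\ge\pi_*\qquad\text{for every }k.
\]
\end{lem}

\begin{proof}
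We make affine changes of $t$ and $z$, and multiply $g$ by a positive constant. The index $j$ marks the transformed objects. Since a reflection in $t$ exchanges $\cT^\pm$, we can arrange that $W_j=(J,i)$ with $J=(0,1)$, that $\dist(J,\cT_j^-(i))\ge1$, and that
\[
U_j(z):=\int_Ju_j(t,z)\,dt\quad\text{satisfies}\quad U_j(i)=1.
\]
By \eqref{eq:harnack}, uniformly in $j$ and locally uniformly in $z$,
\begin{equation}\label{eq:apart}
\dist(J,\cT_j^-(z))\ge c,\qquad \dist(\{0,1\},\cT_j^+(z))\ge c.
\end{equation}
Thus the polynomials $\Delta_j^\pm(t,z)=\prod_{\tau\in\cT_j^\pm(z)}(1-t/\tau)$ have locally bounded holomorphic coefficients. Put $\Delta_j=\Delta_j^+\Delta_j^-$. Along a subsequence, $\Delta_j^\pm\to\Delta_\infty^\pm$ and $U_j\to U$ locally uniformly, where $U$ is positive and harmonic. By Hurwitz's theorem, $\Delta^\pm_\infty(t,\cdot)$ is zero-free for every real $t$ with $\Delta^\pm_\infty(t,i)\ne0$. So the degrees and real roots of $\Delta^\pm_\infty$ do not depend on $z$. Below, boundary values are vertical limits.

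\smallskip
\emph{Case 1: the boundary values of $U$ are not almost everywhere zero.} Then there is a harmonic function $U_*$ with $0<U_*\le\min(U,1)$. Define
\[
F(z)=\prod_{\tau,\tau'}\frac{\tau-\tau'}{\tau-\tau'+i},
\]
where $\tau$ runs over the roots of $\Delta_\infty^+(\cdot,z)$ and $\tau'$ over the non-real roots of $\Delta_\infty^-(\cdot,z)$. Since $\tau-\tau'\in\bC^+$, the function $-\log|F|$ is non-negative and harmonic. By Markov's inequality, there is $0<\ell<1/2$ with $\bP^0(|F(z_k)|\le2\ell)\le U_*(i)/2$ for all $k$.

The real roots of $\Delta^-_\infty$ are at distance at least $1$ from $J$. Consequently, if $|F(z)|>2\ell$, then $\inf_J\omega_j(\cdot,z)>\ell$ for all large $j$. Fatou's lemma gives
\[
\liminf_j\bP_{W_j}\big(\omega_j(t,z_k)>\ell\big)\ge\E^0\big[U_*(z_k)\mathbf 1_{\{|F(z_k)|>2\ell\}}\big]\ge U_*(i)/2.
\]

\smallskip
\emph{Case 2: the boundary values of $U$ vanish almost everywhere.} We show that $u_j$ converges to a rational function of $t$ whose poles do not depend on $z$.

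Let $h_j(t,z)=g_j(t,z)-g_j(t,i)$. The Schwarz lemma gives $|h_j(t,z)|\le Cu_j(t,i)$, locally uniformly in $z$. Hence
\[
h_j(t,z)\Delta_j(t,z)\Delta_j(t,i)\qquad\text{and}\qquad u_j(t,i)|\Delta_j(t,i)|^2
\]
are polynomials in $t$ of degree at most $2D$ with locally bounded $L^1(J)$-norms. By Montel's theorem, their coefficients converge along a further subsequence. Outside a finite set of real $t$, we obtain $h_j\to h$ and $u_j\to u_\infty=\im g_\infty$, where
\[
g_\infty(t,z)=h(t,z)+iu_\infty(t,i)
\]
is rational in $t$ and holomorphic in $z$. By Fatou's lemma, $h(\cdot,z)$ and $g_\infty(\cdot,z)$ are integrable on $J$, so they have no poles in $[0,1]$.

Fix $z$. By \eqref{eq:apart}, we can replace $J$ in $\int_Jh_j\,dt$ by the other three sides of a thin rectangle below $J$, on which $h_j\to h$ uniformly. The limit $h$ has no poles in the closed rectangle. Thus $\int_Jh_j\,dt\to\int_Jh\,dt$. Taking imaginary parts, we see that $U(z)-\int_Ju_\infty(t,z)\,dt$ is constant. It lies between $0$ and $U(z)$ for all $z$, so it is zero:
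\begin{equation}\label{eq:noloss}
U(z)=\int_Ju_\infty(t,z)\,dt.
\end{equation}

Let $\mathbb K$ be the field of quotients of bounded holomorphic functions on $\bC^+$. Its non-zero elements have finite non-zero boundary values almost everywhere. For all but finitely many real $t$, both $g_\infty(t,\cdot)$ and $\Delta_\infty(t,\cdot)$ lie in $\mathbb K$, because the first has non-negative imaginary part and the second has bounded argument. By interpolation, $g_\infty\in\mathbb K(t)$. Write $g_\infty=N/Q$ with $N,Q$ coprime in $\mathbb K[t]$ and $Q(0,z)=1$.

For almost every $x$, the polynomials $N(\cdot,x+iy)$ and $Q(\cdot,x+iy)$ tend to coprime polynomials $N^*$ and $Q^*$, and $Q^*$ has the same degree and number of distinct roots as $Q$. Indeed, this is guaranteed by the non-vanishing of leading coefficients, the resultant of $N$ and $Q$, and the discriminant of the square-free part of $Q$, all non-zero elements of $\mathbb K$. Fix such an $x$ with $U(x+iy)\to0$. By \eqref{eq:noloss} and Fatou's lemma, $N^*/Q^*$ is real almost everywhere on $J$. Since $Q^*(0)=1$, the polynomial $Q^*$ is real.

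Suppose that $Q^*$ has a root $t_0\in J$ of multiplicity $r$. For small $y$, the function $g_\infty(\cdot,x+iy)$ then has a single pole $\tau$ near $t_0$, which is non-real and of order $r$. The function $(t-\tau)^rg_\infty$ converges uniformly near $t_0$, and its limit has a value $c_0\ne0$ at $t_0$. Substituting $t=\re\tau+s|\im\tau|$ in \eqref{eq:noloss} gives
\[
U(x+iy)\ge|\im\tau|^{1-r}\Big(\int_{-1}^1\Big|\im\frac{c_0}{(s\pm i)^r}\Big|\,ds-o(1)\Big).
\]
The integral is positive for either sign, contradicting $U(x+iy)\to0$. So $Q^*$ has no root in $J$.

For fixed $t\in J$, consider
\[
\Theta(z)=\im\int_0^t\frac{\partial_sQ(s,z)}{Q(s,z)}\,ds.
\]
Outside a discrete set of $z$, the polynomial $Q(\cdot,z)$ is defined and has no root in $[0,1]$. There $\Theta$ is harmonic and bounded by $\pi\deg Q$, so it extends harmonically to $\bC^+$. We have just shown that its boundary values vanish almost everywhere. Hence $\Theta=0$, and the meromorphic function $Q(t,\cdot)$ is real and therefore constant.

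Thus $Q$ does not depend on $z$ and is positive on $[0,1]$, and $Qu_\infty(\cdot,z)$ is a polynomial of bounded degree. By \eqref{eq:noloss}, there is $C_1$ with $u_\infty(t,z)\le C_1U(z)$ on $J$ for all $z$. By \eqref{eq:noloss} and Scheff\'e's lemma, $u_j(\cdot,z)\to u_\infty(\cdot,z)$ in $L^1(J)$. The set $\{t:\omega_j(t,z)\le\ell\}$ has measure at most $2D\ell$. For fixed $k$, the point $z_k$ stays in a compact set, so
\[
\limsup_j\bP_{W_j}\big(\omega_j(t,z_k)\le\ell\big)\le2DC_1\ell\,\E^0U(z_k)=2DC_1\ell.
\]
Taking $\ell$ small completes the proof.
\end{proof}

\begin{lem}\label{lem:exp}
For every $\gamma>0$ there are $\theta,C>0$ such that $\E_We^{\theta X_k}\le Ce^{\theta\gamma k}$ for all windows $W$ and all $k$.
\end{lem}

\begin{proof}
Let $\gamma_0$ be the infimum of the $\gamma>0$ for which the assertion holds. By \eqref{eq:apriori}, $\gamma_0\le1$. Suppose that $\gamma_0>0$. We claim that there is $k_0$ such that every window $W$ satisfies
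\begin{equation}\label{eq:gain}
\E_W(X_k+Z)\le\gamma_0k-1\qquad\text{for some }1\le k\le k_0.
\end{equation}
Otherwise there are windows $W_j$ with $\E_{W_j}X_k\ge\gamma_0k-C$ for $1\le k\le j$. Pass to the subsequence given by Lemma \ref{lem:compact}, and let $\gamma>\gamma_0$. The exponential bound for $\gamma$ gives $\E_W(X_k-\gamma k)^+\le C_\gamma$. For $\gamma k\ge A_0$ we have
\[
X_k\le\gamma k+(X_k-\gamma k)^+-(\gamma k-A_0)\mathbf 1_{\{X_k\le A_0\}}.
\]
Taking expectations and letting $j\to\infty$, we get
\[
\gamma_0k-C\le\gamma k+C_\gamma-\pi_*(\gamma k-A_0).
\]
Letting $k\to\infty$ and then $\gamma\downarrow\gamma_0$ gives $\gamma_0\le(1-\pi_*)\gamma_0$, which is false. This proves the claim.

Put $\gamma_1=\max\{\gamma_0/2,\gamma_0-1/(2k_0)\}$. By \eqref{eq:apriori} and Taylor's formula, there is $\theta>0$, independent of $W$, such that for $k$ as in \eqref{eq:gain},
\[
\E_We^{\theta(X_k+Z)}\le1+\theta(\gamma_0k-1)+C_{k_0}\theta^2\le e^{\theta\gamma_1k}.
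\]
Partition $J$ as in \eqref{eq:whitney} at the point $z_k$, and let $J'$ be the interval containing $t$. Then $0\le\log(|J|/|J'|)\le X_k+Z$. Given $z_1,\dots,z_k$ and $J'$, the variable $t$ has density proportional to $u(t,z_k)$ on $J'$, and the process continues with law $\bP_{(J',z_k)}$. Hence $B_n=\sup_W\E_We^{\theta X_n}$ satisfies
\[
B_n\le\max_{1\le k\le k_0}e^{\theta\gamma_1k}B_{n-k}\qquad(n\ge k_0).
\]
So $B_n\le Ce^{\theta\gamma_1n}$, contradicting $\gamma_1<\gamma_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pinch}]
We first show that for every $\varepsilon>0$ there is $\delta>0$ with
\begin{equation}\label{eq:vertical}
\int_{-R}^R\rho_t\{x:\omega(t,x+iy)\le y^\varepsilon\}\,dt\le Cy^\delta.
\end{equation}
Up to finitely many points, $[-R,R]$ is covered by finitely many intervals $J$ for which $W=(J,i)$ is a window. Fix one of them. Since $u(t,z)=\int\im(x-z)^{-1}d\rho_t(x)$, we can sample $\bP_W$ in two stages. First choose $(t,x)$ with law proportional to $\mathbf 1_J(t)(1+x^2)^{-1}d\rho_t(x)\,dt$, noting that $x$ is bounded. Then run the walk weighted by $\im\zeta_k/\im\zeta_0$, where $\zeta_k=(x-z_k)^{-1}$.

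This walk follows a geodesic up to a sublinear error. This is a standard fact (compare \cite{KM}), which we check directly. The map $z\mapsto(x-z)^{-1}$ is a hyperbolic isometry. So the increments of $\log\im\zeta_k$ are bounded, independent and identically distributed, with a law independent of $(t,x)$. Their mean is $v=\E^0[\eta\log\eta]$, where $\eta=\im\zeta_1/\im\zeta_0$. As $\eta$ is non-constant and $\E^0\eta=1$, we have $v>0$. Also $|\re\zeta_k|\le C+C\sum_{l<k}\im\zeta_l$. The law of large numbers now gives
\[
k^{-1}d_h(z_k,x+ie^{-vk})=k^{-1}d_h(\zeta_k,ie^{vk})\longrightarrow0
\]
in probability, uniformly in $(t,x)$.

Let $y$ be small and $k=\lfloor v^{-1}\log(1/y)\rfloor$. If $\omega(t,x+iy)\le y^\varepsilon$, then by \eqref{eq:harnack} we have $X_k\ge\varepsilon vk/2$ with conditional probability at least $1/2$. Lemma \ref{lem:exp} with $\gamma=\varepsilon v/4$ and Markov's inequality give \eqref{eq:vertical}.

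Finally, insert
\[
u(t,x+iy)=\int\frac{y\,d\rho_t(x')}{(x-x')^2+y^2}
\]
into the integral in the proposition. The region $|x-x'|>y^{1-\varepsilon/4}$ contributes at most $Cy^{\varepsilon/4}$. In the remaining region, $e^{d_h(x+iy,x'+iy)}\le Cy^{-\varepsilon/2}$. There, by \eqref{eq:harnack}, $\omega(t,x+iy)\le y^\varepsilon$ implies $\omega(t,x'+iy)\le y^{\varepsilon/3}$ for small $y$. We integrate in $x$ and apply \eqref{eq:vertical} with $\varepsilon/3$.
\end{proof}

\section{Applications to Random Matrices}\label{sec:RM}

We end with one application of each part of Theorem \ref{thm:main}. All GUE matrices below have size $N$ and are normalized to have the standard semicircle law as their limit.

Let $A_N$ and $B_N$ be independent GUE matrices, and let $j_N$ be the projection onto the first $N_0$ coordinates, with $N_0$ fixed. Put $T_N=j_NA_N(1-j_N)+(1-j_N)A_Nj_N$. With respect to the partial trace $\psi_N=N_0^{-1}\E\Tr(j_N\,\cdot)$, the pair $(T_N,B_N)$ converges in moments to a pair $a\prec b$, where $\mu_a=\frac12(\delta_1+\delta_{-1})$ and $b$ is standard semicircular. This model is due to Lenczewski, see \cite[Sections 2.3 and 5]{BT}.

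\begin{prop}
For every self-adjoint polynomial $p$, the law of $p(T_N,B_N)$ with respect to $\psi_N$ converges weakly to $\frac12(\rho_1+\rho_{-1})$, where $\rho_t$ is the spectral measure of $p(tP,b)$ at $\Omega$. For $B_N+T_NB_N+B_NT_N$, the limit is
\[
\frac12\delta_0+\frac16\big(\delta_{4/\sqrt3}+\delta_{-4/\sqrt3}\big)+\frac{\sqrt{4-x^2}}{\pi(16-3x^2)}\mathbf 1_{[-2,2]}(x)\,dx.
\]
\end{prop}

\begin{proof}
The first assertion follows from \eqref{eq:mixture}, since the limit has compact support. In the example, $p_t$ is the Jacobi matrix with zero diagonal and off-diagonal entries $1+t,1,1,\dots$. Hence $g(t,z)=-1/(z+(1+t)^2G_{\mu_b}(z))$, and Stieltjes inversion at $t=\pm1$ gives the stated measure.
\end{proof}

\begin{prop}
Let $W_1,\dots,W_n$ be independent GUE matrices, let $E$ be the projection onto the first basis vector $e_1$, and put
\[
S_j=1^{\otimes(j-1)}\otimes W_j\otimes E^{\otimes(n-j)}.
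\]
For every self-adjoint polynomial $p$, the spectral measure of $p(S_1,\dots,S_n)$ at $e_1^{\otimes n}$ converges weakly in probability to a law of the form $c\,\delta_{p(0)}+f(x)\,dx$, which has (S) on $\bR\setminus\{p(0)\}$.
\end{prop}

\begin{proof}
For every realization, $S_1\prec\dots\prec S_n$ in the vector state of $e_1^{\otimes n}$, because $E^{\otimes k}XE^{\otimes k}=\langle Xe_1^{\otimes k},e_1^{\otimes k}\rangle E^{\otimes k}$ for every matrix $X$. The moments $\langle W_j^ke_1,e_1\rangle$ converge in probability to those of the semicircle law, which has (S) on $\bR$. So the joint moments converge in probability to those of monotone independent semicircular elements, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} O. Arizmendi and A. Celestino, \emph{Polynomials on cyclic monotone elements with applications to random matrices with discrete spectrum}, arXiv:1908.00562.

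\bibitem{BM} M. Banna and T. Mai, \emph{H\"older continuity of cumulative distribution functions for noncommutative polynomials under finite free Fisher information}, arXiv:1809.11153.

\bibitem{BT} M. Banna and P.-L. Tseng, \emph{The distribution of polynomials in monotone independent elements}, arXiv:2311.05979.

\bibitem{BKZ} V. I. Bogachev, E. D. Kosov and G. I. Zelenov, \emph{Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy--Landau--Littlewood inequality}, arXiv:1602.05207.

\bibitem{CW} A. Carbery and J. Wright, \emph{Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\bR^n$}, Math. Res. Lett. 8 (2001).

\bibitem{CLSz} A. Celestino, F. Lehner and K. Szpojankowski, \emph{Polynomials in $c$-free random variables with applications to free denoising}, arXiv:2603.21372.

\bibitem{CLS} B. Collins, F. Leid and N. Sakuma, \emph{Matrix models for cyclic monotone and monotone independences}, arXiv:2202.11666.

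\bibitem{Fr} U. Franz, \emph{Monotone and Boolean convolutions for non-compactly supported probability measures}, arXiv:math/0703408.

\bibitem{GJW} P. Grech, V. Jak\v{s}i\'c and M. Westrich, \emph{The spectral structure of the electronic black box Hamiltonian}, arXiv:1208.2420.

\bibitem{Ha} T. Hasebe, \emph{Monotone convolution and monotone infinite divisibility from complex analytic viewpoint}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. 13 (2010). The section number refers to the author's longer account, arXiv:1002.3430.

\bibitem{HS} M. Hochman and P. Shmerkin, \emph{Local entropy averages and projections of fractal measures}, Ann. of Math. 175 (2012).

\bibitem{KM} A. Karlsson and G. A. Margulis, \emph{A multiplicative ergodic theorem and nonpositively curved spaces}, Comm. Math. Phys. 208 (1999).

\bibitem{Ka} T. Kato, \emph{Smooth operators and commutators}, Studia Math. 31 (1968).

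\bibitem{LT} C. Liaw and S. Treil, \emph{Matrix measures and finite rank perturbations of self-adjoint operators}, arXiv:1806.08856.

\bibitem{Ma} C. A. Marx, \emph{Continuity of spectral averaging}, arXiv:1009.3694.

\bibitem{Mu01} N. Muraki, \emph{Monotonic independence, monotonic central limit theorem and monotonic law of small numbers}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. 4 (2001), 39--58.

\bibitem{Mu03} N. Muraki, \emph{The five independences as natural products}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. 6 (2003), 337--371.

\bibitem{SS} D. Shlyakhtenko and P. Skoufranis, \emph{Freely independent random variables with non-atomic distributions}, Trans. Amer. Math. Soc. 367 (2015).

\end{thebibliography}

\end{document}
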